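# Sharp Wasserstein Bias of the Proximal Stochastic Gradient Langevin Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sampling from a density proportional to $\exp(-F-G)$, where $F$ is smooth and strongly convex, and $G$ is convex, nonsmooth and possibly infinite. Salim and Richtárik proved that the Proximal Stochastic Gradient Langevin Algorithm (PSGLA) with step size $\gamma$ has 2-Wasserstein bias $\mathcal O(\gamma^{1/2})$ when the density is Sobolev and $\nabla G$ is square integrable under the target. Under the same assumptions, we prove a stronger bound in which their second moments are replaced by truncated fourth moments. If $\nabla G$ and the gradient noise have $p\in[2,4]$ moments, the bias is $\mathcal O(\gamma^{p/4})$ and the complexity is $\widetilde{\mathcal O}(\varepsilon^{-4/p})$. Four moments thus give $\widetilde{\mathcal O}(1/\varepsilon)$, even if $G$ combines kinks and barriers. The constant in the bound is universal, and we show that the exponent $p/4$ is optimal among such bounds for every $p\in[2,4]$.

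## 1 Introduction

Many posterior distributions on $\mathbb R^d$ have the form $\mu^\star\propto\exp(-V)$ with
$$V=F+G,\qquad F(x)=\mathbb E_\xi f(x,\xi).$$
The data term $F$ is $L$-smooth and, throughout this paper, $\lambda$-strongly convex. The convex term $G$ encodes a prior, and equals $+\infty$ outside the support of $\mu^\star$. PSGLA [4] samples approximately from $\mu^\star$ by iterating
$$x^{k+1}=\operatorname{prox}_{\gamma G}\big(x^k-\gamma\nabla f(x^k,\xi^{k+1})+\sqrt{2\gamma}\,N^{k+1}\big),\tag{1}$$
where the $\xi^k$ are copies of $\xi$, the $N^k$ are standard Gaussian vectors, and all are independent.

Let $\mu^k$ be the law of $x^k$, $W$ the 2-Wasserstein distance, and $\sigma_2^2$ a bound on the variance of the stochastic gradient. The main result of Salim and Richtárik [17, Theorem 5 and Corollary 6] is
$$W^2(\mu^k,\mu^\star)\le(1-\gamma\lambda)^kW^2(\mu^0,\mu^\star)+\frac{\gamma C}{\lambda},\qquad C=\int|\nabla G|^2d\mu^\star+2(Ld+\sigma_2^2).\tag{2}$$
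It gives accuracy $\varepsilon$ after $\widetilde{\mathcal O}(\varepsilon^{-2})$ steps, where $\widetilde{\mathcal O}$ hides logarithms. We determine how far this can be improved when only moments of $\nabla G$ under $\mu^\star$ are known.

### 1.1 Related works

**First, the published Wasserstein guarantees for PSGLA with a general nonsmooth $G$ stop, to our knowledge, at order one half.** Durmus et al. [4] obtained this order for Lipschitz $G$, and [17] allowed infinite values. Later work treats inexact proximal maps [5] and nonconvex potentials [16]. When $G$ is the indicator of a convex body, the density is not Sobolev. That case, studied in [2, 9], is covered neither by [17] nor here.

**Second, order one was recently reached for smooth potentials.** For $G=0$ and exact gradients, Pedrotti and Whalley [14] bound the asymptotic value of $\sqrt\lambda\,W$ by $6\gamma L\sqrt d$, using a corrector that solves a discrete Poisson equation. Paulin and Whalley [13] extend this to gradient noise with four moments, using a Gaussian convolution inequality. We borrow both ideas. Chen et al. [3] combine correctors with Stein kernels for midpoint schemes.

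**Finally, nearly first order bounds are known for a smoothed algorithm when $G$ is globally Lipschitz.** For the Moreau–Yosida algorithm MYULA, Xin and Zhang obtain complexity $\widetilde{\mathcal O}(\varepsilon^{-4/3})$ with a Poisson corrector [21]. They reach $\widetilde{\mathcal O}(1/\varepsilon)$ by averaging along the heat step and isolating a second order residual [22]. Samplers built on restricted Gaussian sampling steps, such as [6, 11], can achieve polylogarithmic dependence on $1/\varepsilon$. They use other subroutines, and we do not compete with them.

### 1.2 Contributions

*We show that PSGLA has first order bias as soon as $\nabla G$ and the gradient noise have four moments. The function $G$ need not be finite or Lipschitz, and nothing is assumed about its second derivatives.*

- Under the assumptions of (2), we replace $C$ by a quantity $C_\gamma\le\frac32C$, up to a universal factor. With exact gradients, $C_\gamma\to0$ as $\gamma\to0$ (Theorem 3).
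- We deduce the complexity $\widetilde{\mathcal O}(\varepsilon^{-4/p})$ under $p\in[2,4]$ moments (Corollary 4). For Lipschitz $G$ and fixed condition numbers, it is $\widetilde{\mathcal O}(\sqrt d/\varepsilon)$, against $\widetilde{\mathcal O}(d/\varepsilon)$ for MYULA in [22].
- We prove that the exponent is optimal for every $p\in[2,4]$, already in dimension two (Theorem 5).

Section 2 collects tools and assumptions. Section 3 compares a Gaussian step with a martingale. Section 4 builds an approximately periodic orbit of PSGLA. Section 5 states the main results. Proofs are in the appendix.

## 2 Background

We write $|\cdot|$ for the Euclidean and Frobenius norms. The letter $c$ and the symbol $\lesssim$ refer to universal constants. Let $X\sim\mu^\star$. For a function $v$ on $\mathbb R^d$, $\mathbb Ev$ means $\mathbb Ev(X)$, and $\|v\|_q$ is the norm of $L^q(\mu^\star)$. For a field depending also on $t\in[0,1]$, we set
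$$\|v\|^2=\int_0^1\|v_t\|_2^2\,dt,\qquad \bar v=\int_0^1v_t\,dt.$$
The distance $W$ between random vectors is that between their laws.

### 2.1 Assumptions on $F$ and $G$

**Assumption 1.** $F$ is $L$-smooth and $\lambda$-strongly convex, with $\lambda>0$. $G:\mathbb R^d\to(-\infty,+\infty]$ is convex and lower semicontinuous, and its domain has nonempty interior.

The gradient $g:=\nabla G$ then exists $\mu^\star$-a.e. Put $M_p=\|g\|_p$.

**Assumption 2.** $M_2<\infty$, and $\exp(-V)$ has a locally integrable weak gradient on $\mathbb R^d$.

**Assumption 3.** The noise $\zeta(x)=\nabla f(x,\xi)-\nabla F(x)$ is centered and $\sigma_2<\infty$, where $\sigma_p^p=\sup_x\mathbb E_\xi|\zeta(x)|^p$.

These are the assumptions of [17] in the strongly convex case, with bounded variance understood in the usual sense.

### 2.2 Convex analysis

The Moreau envelope $G_\epsilon(x)=\min_y\{G(y)+|x-y|^2/(2\epsilon)\}$ is $1/\epsilon$-smooth and jointly convex in $(x,\epsilon)$. It satisfies $\partial_\epsilon G_\epsilon=-\frac12|\nabla G_\epsilon|^2$, and its Fenchel transform is $G^*+\frac\epsilon2|\cdot|^2$. As $\epsilon\downarrow0$, we have $G_\epsilon\uparrow G$ and $\operatorname{prox}_{\gamma G_\epsilon}\to\operatorname{prox}_{\gamma G}$. Also, $\nabla G_\epsilon\to g$ wherever $G$ is differentiable.

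We use the strong duality theorem [17, Theorem 3] in the following form. Let $Z=\int e^{-V}$. Let $\nu$ be a probability density with finite second moment, and $T$ the optimal map from $\mu^\star$ to $\nu$. Under Assumptions 1 and 2,
$$\int(F+\log\nu)\,d\nu+\mathbb E\big[\langle T,g\rangle-G^*(g)\big]\ge-\log Z.\tag{3}$$

### 2.3 The Langevin semigroup

Most of the work takes place in the **smooth setting**: $\gamma=1$, $L\le1/4$, and $F,G$ are $C^\infty$ with bounded derivatives of orders at least two. No estimate will depend on these extra bounds. Scaling and approximation then give the general case.

Let $H^1$ be the Sobolev space of $\mu^\star$ and $H^{-1}$ its dual. For a vector field $v$, $\nabla v$ is the Jacobian. Let $\nabla^*$ be the adjoint of $\nabla$ in $L^2(\mu^\star)$, so that $\nabla^*I=\nabla V$. The generator $\mathcal L=-\nabla^*\nabla$ and the semigroup $P_t=e^{t\mathcal L}$ act componentwise. Then
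$$|\nabla P_tv|\le P_t|\nabla v|,\qquad|\nabla P_tv|^2\le\frac{P_t|v|^2}{2t},\qquad\|\mathcal LP_tv\|_q\lesssim\frac{\|v\|_q}t\quad(q=3,4).\tag{4}$$
For scalar $v$, the first two bounds follow from the convexity of $V$ [1, Theorems 3.2.4 and 4.7.2]. The third holds for every symmetric Markov semigroup [18, Chapter III]. They extend to vector fields by Minkowski's inequality, by summation, and by averaging over Gaussian projections of $v$, respectively.

A *path* is a vector field $h\in L^2([0,1];H^1)$ with $\partial_th\in L^2([0,1];H^{-1})$. Paths are continuous in $L^2(\mu^\star)$ and satisfy $\frac d{dt}\|h_t\|_2^2=2\langle\partial_th_t,h_t\rangle$ [10, Chapter 1].

Finally, define
$$\varphi(s)=\min(s^2,s^4),\qquad\Phi(s)=\min(s,s^3)\,(s+\sqrt{Ld}),\qquad R=\mathbb E\Phi(|g|)+L^2d.$$
Note that $\varphi\le\Phi$, $\varphi(s)\le s^3$ and $\varphi(s+t)\le16(\varphi(s)+\varphi(t))$.

## 3 Martingale interpolation in Wasserstein space

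We work in the smooth setting. Call a path $h$ *admissible* if there is a matrix field $K$ with $\|K\|<\infty$ such that
$$\partial_th=\nabla^*K,\qquad A:=\tfrac12\big(\nabla h\,K^\top+K\,\nabla h^\top\big)\succeq0\quad\text{a.e.}$$
The laws of $h_t(X)$ are then the marginals of a martingale. If $A$ is close to $I$, this martingale is close to the Gaussian step of PSGLA.

**Lemma 1.** Let $h$ be admissible. Let $z,\zeta$ be square integrable random vectors with $\mathbb E[\zeta\mid z]=0$ and $\mathbb E[\varphi(|\zeta|)\mid z]\le S$. Let $N$ be a standard Gaussian vector independent of $(z,\zeta)$. Then
$$W^2\big(z-\zeta+\sqrt2N,\,h_1(X)\big)\le W^2\big(z,h_0(X)\big)+4\|\sqrt A-I\|^2+cS.$$

The proof uses the superposition principle [19, Theorem 2.5], which reads as follows. Let a weakly continuous curve of probability measures solve $\partial_t\nu_t=\sum_{ij}\partial_{ij}(\hat A_{ij}\nu_t)$, with $\hat A\succeq0$ Borel and $\int_0^1\!\int|\hat A|\,d\nu_tdt<\infty$. Then the associated martingale problem has a solution with marginals $\nu_t$.

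## 4 Periodic representation of PSGLA

We remain in the smooth setting.

**Intuition.** We look for a small vector field $a$ such that the cycle
$$X+a\ \xrightarrow{\ \text{gradient}\ }\ X+a-\nabla F\ \xrightarrow{\ \text{noise}\ }\ X+a+g\ \xrightarrow{\ \text{prox}\ }\ X+a$$
nearly holds in law, all fields being evaluated at $X$. Try $h_t=\mathrm{id}-(1-t)\nabla F+\psi_t$, where $\partial_t\psi=g+\mathcal L\psi$ and $\psi_1-\psi_0=g$. Then $K=I-\nabla\psi$. Up to terms in $\nabla^2F$,
$$A=I-\nabla\psi\,\nabla\psi^\top .$$
The terms linear in $\nabla\psi$ cancel, which turns second moments into fourth moments. However, $A$ is not positive where $\nabla\psi$ is large. We repair this with a second corrector, obtained as a fixed point.

**Rigorous representation.** The cost of the displacement $a$ in the proximal step is the regularized Bregman divergence
$$\mathscr B(a)(x)=\inf_{b\in\mathbb R^d}\Big\{G(x+b)-G(x)-\langle g(x),b\rangle+\tfrac12|a(x)-b|^2\Big\}.$$

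**Lemma 2.** There are a vector field $a$ and an admissible path $h$ such that $h_0=\mathrm{id}+a-\nabla F$, $h_1=\mathrm{id}+a+g$, and
$$\|\sqrt A-I\|^2+L\|a\|_2^2+\mathbb E\mathscr B(a)\lesssim R.$$

## 5 Main results

We return to general $F$, $G$ and $\gamma$. The law $\mu^0$ has a finite second moment.

**Theorem 3.** Let Assumptions 1–3 hold and let $\gamma\le1/(4L)$. For every $k\ge0$,
$$W(\mu^k,\mu^\star)\le(1-\gamma\lambda)^{k/2}\,W(\mu^0,\mu^\star)+c\sqrt{\frac{\gamma C_\gamma}\lambda},$$
where $c$ is universal and
$$C_\gamma=\int\min\big(1,\gamma|\nabla G|^2\big)\,|\nabla G|\big(|\nabla G|+\sqrt{Ld}\big)\,d\mu^\star+\gamma L^2d+\sup_x\mathbb E_\xi\Big[\min\big(1,\gamma|\zeta(x)|^2\big)|\zeta(x)|^2\Big].$$

Since $C_\gamma\le\frac32C$, this contains (2), up to universal factors in the bias and in the range of step sizes. If the gradients are exact, or the variables $|\zeta(x)|^2$ are uniformly integrable, then $C_\gamma\to0$. The bias is then $o(\sqrt\gamma)$ for every target covered by (2). Higher moments give a rate.

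**Corollary 4.** In the setting of Theorem 3, let $p\in[2,4]$ and suppose that $D_p=M_p^p+M_p^{p-1}\sqrt{Ld}+\sigma_p^p$ is finite. Then
$$\sqrt\lambda\,W(\mu^k,\mu^\star)\le(1-\gamma\lambda)^{k/2}\sqrt\lambda\,W(\mu^0,\mu^\star)+c\big(\gamma^{p/4}\sqrt{D_p}+\gamma L\sqrt d\big).\tag{5}$$
For $\varepsilon\in(0,1]$ and a suitable $\gamma$, we have $\sqrt\lambda\,W(\mu^k,\mu^\star)\le\varepsilon$ whenever
$$k\ge\frac c\lambda\Big(\frac{L\sqrt d}\varepsilon+\frac{D_p^{2/p}}{\varepsilon^{4/p}}\Big)\log\Big(2+\frac{2\sqrt\lambda\,W(\mu^0,\mu^\star)}\varepsilon\Big).$$

Three cases illustrate the corollary.

- **Barriers.** Let $G$ be a convex Lipschitz function plus either $-\alpha\sum_i\log(b_i-\langle c_i,x\rangle)$ on a polyhedron, or $-\alpha\log\det x$ on positive definite matrices. This includes Gamma and Wishart priors. If $\alpha>p-1$, then $s^{\alpha-p}$ is integrable at $0$, so $M_p<\infty$. The density is also locally Lipschitz, so Assumption 2 holds. For $\alpha>3$ and $\sigma_4<\infty$, the complexity drops from $\widetilde{\mathcal O}(\varepsilon^{-2})$ to $\widetilde{\mathcal O}(\varepsilon^{-1})$.
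- **Lipschitz terms.** If $G$ is $M$-Lipschitz, the complexity is
$$\widetilde{\mathcal O}\Big(\frac{L\sqrt d+M^2+M^{3/2}(Ld)^{1/4}+\sigma_4^2}{\lambda\varepsilon}\Big).$$
- **Smooth potentials.** For $G=0$ we recover the rate of [14], and that of [13] for noise with uniformly bounded moments.

Put $\Theta_p=M_p^2+Ld+\sigma_p^2$. Inequality (5) implies the scale invariant bound
$$\limsup_{k\to\infty}\lambda W^2(\mu^k,\mu^\star)\lesssim(\gamma\Theta_p)^{p/2}.\tag{6}$$
The case $p=2$ is the bias bound in (2). The exponent in (6) cannot be increased.

**Theorem 5.** Let $p\in[2,4]$ and $\vartheta>p/2$. Consider the instances with $d=2$, exact gradients, $F=\frac\lambda2|x|^2$, $G$ convex and piecewise linear, and $\gamma\le1/(4\lambda)$. Let $\mu^\infty$ be the invariant law of PSGLA. Over these instances,
$$\sup\frac{\lambda W^2(\mu^\infty,\mu^\star)}{(\gamma\Theta_p)^\vartheta}=+\infty.$$

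Theorem 5 concerns bounds whose constant is independent of the instance, as in (2) and (6). It does not exclude better exponents with constants depending on $\Theta_p/\lambda$. More than four moments do not improve the order: for $G=0$ and $F=\frac\lambda2|x|^2$, the law $\mu^\infty$ is Gaussian and $\sqrt\lambda\,W(\mu^\infty,\mu^\star)\ge\gamma\lambda\sqrt d/4$.

## 6 Conclusion

The order of the bias of PSGLA is governed by the integrability of $\nabla G$ under the target. It increases from $1/2$ with two moments to $1$ with four. We have not optimized the universal constant, and we do not know whether the term involving $\sqrt{Ld}$ in $C_\gamma$ is necessary. The case $\lambda=0$ is not treated.

# Appendix

## A Postponed proofs

Sections A.1–A.3 are in the smooth setting.

### A.1 Proof of Lemma 1

**Part I: the martingale.** For $\phi\in C_c^\infty(\mathbb R^d)$, we have
$$\frac d{dt}\mathbb E\phi(h_t)=\mathbb E\langle K_t,\nabla^2\phi(h_t)\nabla h_t\rangle=\mathbb E\langle A_t,\nabla^2\phi(h_t)\rangle.$$
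To justify this, mollify $h$ and $K$ in time and pass to the limit, using $\|\nabla h\|,\|K\|<\infty$.

Put $\hat A_t(y)=\mathbb E[A_t(X)\mid h_t(X)=y]$. This field is positive semidefinite and integrable, so the superposition principle applies. With martingale representation [7, Section 5.4], it gives a process
$$Z_t=Z_0+\sqrt2\int_0^t\hat A_s(Z_s)^{1/2}dB_s,\qquad Z_t\sim h_t(X),$$
where $B$ is a Brownian motion independent of $Z_0$. Let $Y=Z_1-Z_0-\sqrt2B_1$. Then $\mathbb E[Y\mid Z_0]=0$. The map $A\mapsto|\sqrt A-I|^2=\operatorname{tr}A-2\operatorname{tr}\sqrt A+d$ is convex, so Itô's isometry and Jensen's inequality give
$$\mathbb E|Y|^2\le2\|\sqrt A-I\|^2.$$

**Part II: the gradient noise.** We need a truncated form of the Gaussian convolution inequality used in [13]. If $\zeta$ is centered and independent of $N$, then
$$W^2(\sqrt2N-\zeta,\sqrt2N)\lesssim\mathbb E\varphi(|\zeta|).\tag{7}$$
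Indeed, let $\zeta_1$ be $\zeta\mathbf 1_{|\zeta|\le1}$ minus its mean. Then $|\zeta_1|\le2$ and $\mathbb E|\zeta-\zeta_1|^2\le\mathbb E\varphi(|\zeta|)$. With $\zeta_1'$ an independent copy, the $\chi^2$-divergence of $\sqrt2N-\zeta_1$ from $\sqrt2N$ is
$$\mathbb Ee^{\langle\zeta_1,\zeta_1'\rangle/2}-1\lesssim\mathbb E\langle\zeta_1,\zeta_1'\rangle^2\le(\mathbb E|\zeta_1|^2)^2\le\mathbb E\varphi(|\zeta|).$$
Talagrand's inequality $W^2\le4\,\mathrm{KL}$ for $\mathcal N(0,2I)$ [20, Chapter 22] and $\mathrm{KL}\le\chi^2$ give (7).

**Part III: the coupling.** Couple $z$ and $Z_0$ optimally, with $z$ independent of $(B,Z)$ given $Z_0$. Then $B_1$ is independent of $(z,Z_0)$.

Draw $\Xi$ from a kernel depending only on $(z,B_1)$, so that, given $z$, the pair $(\sqrt2B_1,\Xi)$ optimally couples $\mathcal N(0,2I)$ with the conditional law of $\sqrt2N-\zeta$. A measurable choice exists by [20, Corollary 5.22].

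Both $\Xi-\sqrt2B_1$ and $Y$ are centered given $(z,Z_0)$. Therefore
$$\mathbb E|z+\Xi-Z_1|^2\le\mathbb E|z-Z_0|^2+2\mathbb E|Y|^2+2\mathbb E|\Xi-\sqrt2B_1|^2.$$
Parts I and II bound the last two terms. ∎

### A.2 Three auxiliary lemmas

Let $\Pi_r$ be the projection onto the centered ball of radius $r$. Define
$$u=\Pi_1g,\qquad J=\mathbb E\big[|u|^2\Delta G\big].$$
Since $G$ is convex, $|\nabla u|\le|\nabla^2G|\le\Delta G$.

**Lemma 6.** For every function $\ell\ge0$, $\mathbb E[\min(\ell,\ell^3)|\nabla V|]\lesssim\mathbb E\Phi(\ell)+R$. Moreover, $J\lesssim R$.

*Proof.* Let $n=|\nabla F|$, $r=(n-2\sqrt{Ld})_+$ and $m=\min(r,1)$. The function $m$ is $L$-Lipschitz, and $m^2Ld\le m^2n^2/4$. Integration by parts gives
$$\mathbb E\,m^2\langle\nabla F,\nabla F+g\rangle=\mathbb E\operatorname{div}(m^2\nabla F)\le\tfrac14\|mn\|_2^2+2L\|mn\|_2.$$
Hence $\frac34\|mn\|_2\le2L+\|mg\|_2$. Where $|g|>n/2$, we have $m\le2\min(|g|,1)$. So $m|g|\le\frac12mn+2\varphi(|g|)^{1/2}$ everywhere, and
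$$\mathbb E\varphi(r)\le\|mn\|_2^2\lesssim R.$$
The first claim follows from $|\nabla V|\le|g|+r+2\sqrt{Ld}$ and $\min(s,s^3)\,t\le\varphi(s)+\varphi(t)$.

Next, $\langle\nabla|u|^2,g\rangle=2\langle g,\nabla^2G\,g\rangle\mathbf 1_{|g|<1}\ge0$ a.e. Thus
$$J\le\mathbb E\operatorname{div}(|u|^2g)\le\mathbb E\big[\min(|g|,|g|^3)|\nabla V|\big]\lesssim R.\qquad∎$$

For $t\in[0,1]$ and $s>0$, let
$$m_t(s)=\frac1s-\frac{e^{-ts}}{1-e^{-s}},\qquad m_t(0)=t-\tfrac12.$$
The multiplier $-m_0$ is the one used in [14]. Direct computation gives
$$\partial_tm_t=1-sm_t\ge0,\qquad m_1-m_0=1,\qquad\int_0^1m_t\,dt=0.$$
Hence $|m_t|\le1$. Multiplying the first identity by $m_t$ and integrating gives $s\int_0^1m_t^2dt\le\frac12$. By the spectral theorem, $\psi_t=m_t(-\mathcal L)u$ is a path with
$$\partial_t\psi=u-\nabla^*\nabla\psi,\quad\psi_1-\psi_0=u,\quad\bar\psi=0,\quad\|\psi_t\|_2\le\|u\|_2,\quad\|\nabla\psi\|\le1.\tag{8}$$
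Write $w=\psi_1$.

**Lemma 7.** We have
$$\mathbb E\Phi(|w|)+\|w-u/2\|_3^3+\|\nabla w\|_3^3+\int_0^1\mathbb E\varphi(|\nabla\psi_t|)\,dt\lesssim R.$$

*Proof.* **Part I: regularity of $u$.** For scalar Lipschitz $f$, duality and the second bound in (4) give Ledoux's inequality [8],
$$\|P_tf-f\|_1\le\sqrt{2t}\,\|\nabla f\|_1.$$
Apply it to $\min(1,(f-r)_+/\epsilon)$, integrate over $r\in\mathbb R$, and let $\epsilon\to0$ by Fatou's lemma. With $(X_t)$ the stationary Langevin diffusion, we obtain
$$\mathbb E|f(X_t)-f(X_0)|=\int\|P_t\mathbf 1_{f>r}-\mathbf 1_{f>r}\|_1\,dr\le\sqrt{2t}\,\|\nabla f\|_1.$$
Averaging over Gaussian projections extends this to vector fields, with $\sqrt{\pi t}$ in place of $\sqrt{2t}$.

Take $f=|u|^2u$, for which $\|\nabla f\|_1\le3J$. Since $|x-y|^3\le4\big||x|^2x-|y|^2y\big|$, we get
$$\|P_tu-u\|_3\lesssim J^{1/3}t^{1/6}\qquad(t>0).\tag{9}$$
Now apply (4) and (9) to each term of $P_tu=\mathbb Eu+\sum_{j\ge0}P_{2^jt}(u-P_{2^jt}u)$. Summing geometric series gives
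$$t^{1/3}\|\nabla P_tu\|_3+t^{11/6}\|\mathcal L^2P_tu\|_3+t^{7/3}\|\nabla\mathcal L^2P_tu\|_3\lesssim J^{1/3}.\tag{10}$$

**Part II: bounds on $w$.** We have $m_1(s)=\int_0^\infty e^{-rs}dr-\sum_{n\ge1}e^{-ns}$. The trapezoidal rule with integral remainder on $[1,\infty)$ yields
$$w=\int_0^1P_ru\,dr-\tfrac12P_1u-\tfrac12\int_1^\infty\{r\}(1-\{r\})\,\mathcal L^2P_ru\,dr,$$
where $\{r\}$ is the fractional part. By (9) and (10), $\|w-u/2\|_3+\|\nabla w\|_3\lesssim J^{1/3}$. By (4), $\|w\|_q\lesssim\|u\|_q$ for $q=3,4$. Therefore
$$\mathbb E\Phi(|w|)\le\|w\|_4^4+\sqrt{Ld}\,\|w\|_3^3\lesssim\mathbb E\Phi(|u|)\le R.$$

**Part III: the bound on $\nabla\psi$.** By (8),
$$\psi_t=\Big(P_tw+\int_0^tP_ru\,dr\Big)-P_tu.$$
The gradient of the bracket has $L^3$ norm $\lesssim J^{1/3}$, and $\varphi(s)\le s^3$. It remains to treat $P_tu$.

Given $s>0$, put $r=s\sqrt t/2$. By (4), $|\nabla P_t\Pi_ru|\le s/2$. Also, $|\nabla(u-\Pi_ru)|\le|\nabla u|\mathbf 1_{|u|>r}$ a.e. The first bound in (4) and Markov's inequality give
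$$\int_0^1\mu^\star(|\nabla P_tu|>s)\,dt\le\frac2s\int_0^\infty\mathbb E\big[|\nabla u|\mathbf 1_{|u|>s\sqrt t/2}\big]dt\le\frac{8J}{s^3}.$$
Hence $\int_0^1\mathbb E\varphi(|\nabla P_tu|)\,dt\le8J\int_0^\infty\varphi'(s)s^{-3}ds=48J$. Lemma 6 concludes. ∎

**Lemma 8.** Let $v\in L^2(\mu^\star)$ be a vector field, and let $Q$ be a matrix field with $\|Q\|<\infty$ and $\bar Q=0$. There is a path $\chi=\chi[v,Q]$, linear in $(v,Q)$, such that
$$\partial_t\chi=v+\nabla^*(\nabla\chi+Q),\qquad\chi_1-\chi_0=v,\qquad\bar\chi=0.$$
It satisfies $\|\nabla\chi\|\le\|v\|_2+\|Q\|$ and $\sup_t\|\chi_t\|_2\lesssim\|v\|_2+\|Q\|$.

*Proof.* If $Q=0$, take $\chi_t=-m_{1-t}(-\mathcal L)v$.

If $v=0$, use Fourier series in $t$. Set $\hat\chi_0=0$. For $n\ne0$, the spectral theorem gives $\hat\chi_n\in H^1$ with $(2\pi in+\mathcal L)\hat\chi_n=\nabla^*\hat Q_n$. Testing against $\hat\chi_n$ gives
$$2\pi in\|\hat\chi_n\|_2^2-\|\nabla\hat\chi_n\|_2^2=\mathbb E\langle\hat Q_n,\nabla\hat\chi_n\rangle.$$
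The real part gives $\|\nabla\chi\|\le\|Q\|$, and the imaginary part then gives $\|\chi\|\le\|Q\|$. So $\chi$ is a periodic path, and
$$\sup_t\|\chi_t\|_2^2\le\|\chi\|^2+2\|\nabla\chi\|\,\|\nabla\chi+Q\|\le5\|Q\|^2.$$
In general, add the two solutions. ∎

### A.3 Proof of Lemma 2

**Part I: a fixed point.** Let $\delta=1/128$ and $\Sigma=(I-\frac12\nabla^2F)^{-1}$, so that $I\preceq\Sigma\preceq(1+L)I$. For a matrix field $Y$ with $\|Y\|<\infty$ and $\bar Y=0$, define pointwise in $x$
$$\theta_t=\mathbf 1_{|\nabla\psi_t|\le\delta}\,(1-4|Y_t|)_+,\qquad E_t=\int_0^1\theta_t\theta_r(\nabla\psi_t-\nabla\psi_r)\,dr,$$
$$Q(Y)=(\nabla\psi+Y)(\Sigma-I)+(t-\tfrac12)\nabla^2F\,\Sigma+2(\nabla\psi-E).$$
By antisymmetry $\bar E=0$, so $\overline{Q(Y)}=0$. Also, $|E_t|\le2\delta\theta_t$.

For two fields $Y,Y'$, we have $\|E-E'\|\le16\delta\|Y-Y'\|$. Thus $Q$ has Lipschitz constant at most $L+32\delta\le1/2$. By Lemma 8, the map $Y\mapsto\nabla\chi[g-u,Q(Y)]$ is a contraction with ratio $1/2$.

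We estimate its value at $Y=0$. Put $\beta=|\nabla\psi|\mathbf 1_{|\nabla\psi|>\delta}$. Since $\beta^2\le\delta^{-2}\varphi(|\nabla\psi|)$, Lemma 7 gives $\|\beta\|^2\lesssim R$. For $Y=0$, the identity $\bar\psi=0$ gives
$$|\nabla\psi_t-E_t|\le\int_0^1(1-\theta_t\theta_r)|\nabla\psi_t-\nabla\psi_r|\,dr\le2(\beta_t+\bar\beta).$$
So $\|Q(0)\|\le L+L\sqrt d+8\|\beta\|\lesssim\sqrt R$. Moreover, $\|g-u\|_2^2\le R$.

From now on, $\chi,Q,\theta,E$ are those of the fixed point $Y=\nabla\chi$. They satisfy
$$\|\nabla\chi\|^2+\|Q\|^2+\sup_t\|\chi_t\|_2^2\lesssim R.\tag{11}$$
Define
$$h_t=\mathrm{id}-(1-t)\nabla F+\psi_t+\chi_t,\qquad K=I-\nabla\psi+\nabla\chi+Q,\qquad a=\psi_0+\chi_0.$$
By (8), Lemma 8 and $\nabla^*I=\nabla V$, we have $\partial_th=\nabla^*K$, and $h$ has the required endpoints. Since $L\|u\|_2^2\le L^2+\mathbb E|u|^4\le R$, we also have $L\|a\|_2^2\lesssim R$.

**Part II: the diffusion matrix.** Let
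$$H=\nabla h=\Sigma^{-1}+(t-\tfrac12)\nabla^2F+\nabla\psi+\nabla\chi.$$
The definition of $Q$ says exactly that $K=H\Sigma-2E$. Hence
$$A=H\Sigma H^\top-HE^\top-EH^\top.$$

Suppose first that $\theta_t(x)=0$. Then $E=0$ and $A=H\Sigma H^\top\succeq0$. Since $\operatorname{tr}(H\Sigma^{1/2})\le\operatorname{tr}\sqrt A$,
$$|\sqrt A-I|\le|H\Sigma^{1/2}-I|\lesssim|\nabla\psi|+|\nabla\chi|+L\sqrt d.$$
In this case $|\nabla\psi|>\delta$ or $|\nabla\chi|\ge1/4$, so $|\nabla\psi|\le\beta+|\nabla\chi|$.

Suppose now that $\theta_t(x)>0$. The operator norm of $H-I$ is at most $L+\delta+\frac14\le\frac34$. For a unit vector $e$, this gives
$$\langle e,Ae\rangle\ge|H^\top e|\big(|H^\top e|-4\delta\big)\ge0.$$
Expand
$$HK^\top=(I+\nabla\psi)(I-\nabla\psi)^\top+\big(\nabla\chi-(1-t)\nabla^2F\big)(I-\nabla\psi)^\top+H(\nabla\chi+Q)^\top.$$
The symmetric part of the first term is $I-\nabla\psi\nabla\psi^\top$. As $|\nabla\psi|\le\delta$, we get
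$$|\sqrt A-I|\le|A-I|\lesssim\varphi(|\nabla\psi|)^{1/2}+|\nabla\chi|+|Q|+L\sqrt d.$$

So $h$ is admissible. Lemma 7 and (11) give $\|\sqrt A-I\|^2\lesssim R$.

**Part III: the Bregman term.** Since $a=(w-g)+\chi_1$, we have $\mathscr B(a)\le2\mathscr B(w-g)+|\chi_1|^2$. By (11), it suffices to bound $\mathbb E\mathscr B(w-g)$.

Let $U=G_1$ be the Moreau envelope. It is smooth, with $0\preceq\nabla^2U\preceq I$ and $\nabla U(x+g)=g$. Completing the square gives
$$\mathscr B(w-g)=U(x+w)-U(x+g)-\langle g,w-g\rangle.$$
Set $\ell=\max(|g|,|w|)$, $\tau=\min(\ell,1)$ and $y_s=x+(1-s)g+sw$. By Taylor's formula and $|w-g|\le2\ell$,
$$\mathscr B(w-g)\le2\varphi(\ell)+4\tau^2\int_0^1(\Delta U)(y_s)\,ds.\tag{12}$$
Lemma 7 gives $\mathbb E\varphi(\ell)\le\mathbb E\Phi(\ell)\lesssim R$.

Let $v_s=\nabla U(y_s)$. Then $v_s\in H^1$ and $|v_s|\le3\ell$. Because $\nabla^2G\succeq0$,
$$\operatorname{div}v_s\ge(\Delta U)(y_s)-|\nabla^2U(y_s)|\,|\nabla w|.$$
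Use $|\nabla^2U|\le\Delta U$ where $|\nabla w|\le1/2$, and $|\nabla^2U|^2\le\Delta U$ elsewhere. In both cases the last product is at most $\frac12(\Delta U)(y_s)+|\nabla w|^3$. Therefore
$$(\Delta U)(y_s)\le2\operatorname{div}v_s+2|\nabla w|^3.\tag{13}$$
Since $\nabla\tau=0$ a.e. on $\{\ell\ge1\}$, integration by parts gives
$$\mathbb E[\tau^2\operatorname{div}v_s]\le3\,\mathbb E\big[\min(\ell,\ell^3)|\nabla V|\big]+6\,\mathbb E\big[\tau^2|\nabla\tau|\big].$$
The first term is $\lesssim R$ by Lemma 6. For the second, there are two cases.

- On $\{|w|\le|g|\}$, we have $\tau^2|\nabla\tau|\le|u|^2\Delta G$ a.e.
- On $\{|w|>|g|\}$, we have $\tau\le|w|\le2|w-u/2|$ and $|\nabla\tau|\le|\nabla w|$ a.e.

Hence
$$\mathbb E\big[\tau^2|\nabla\tau|\big]\le J+4\|w-u/2\|_3^2\|\nabla w\|_3\lesssim R.$$
Inserting these bounds in (13) and (12) concludes the proof. ∎

### A.4 Proof of Theorem 3

Write the stochastic gradient in (1) as $\nabla F(x^k)+\zeta^{k+1}$. We only use that, given the past, $\zeta^{k+1}$ is centered, is independent of $N^{k+1}$, and satisfies $\mathbb E\varphi(\sqrt\gamma|\zeta^{k+1}|)\le S$, where $S=\sup_x\mathbb E_\xi\varphi(\sqrt\gamma|\zeta(x)|)$.

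The substitution $x\mapsto x/\sqrt\gamma$ replaces $(\gamma,\lambda,L,g,\zeta)$ by $(1,\gamma\lambda,\gamma L,\sqrt\gamma g,\sqrt\gamma\zeta)$ and leaves the claim invariant. So we take $\gamma=1$, in which case $C_1=R+S$.

**Part I: the smooth setting.** Take $a$ and $h$ from Lemma 2. Let $\tilde\mu$ be the law of $X+a(X)$.

*Gradient step.* For any $x$, let $e=x-X$ and $q=\nabla F(x)-\nabla F(X)$. Strong convexity and cocoercivity give $2\langle q,e\rangle\ge\frac32\lambda|e|^2+\frac1{2L}|q|^2$. Since $L\le1/4$,
$$|e-a-q|^2\le|e-a|^2-\tfrac32\lambda|e|^2+4L|a|^2\le(1-\lambda)|e-a|^2+7L|a|^2.$$
Coupling $x^k$ optimally with $X+a(X)$, we obtain
$$W^2\big(x^k-\nabla F(x^k),h_0(X)\big)\le(1-\lambda)W^2(\mu^k,\tilde\mu)+7L\|a\|_2^2.\tag{14}$$

*Proximal step.* For any $y$, let $x=\operatorname{prox}_G(y)$, $e=x-X$ and $q=g(x)-g(X)$. Then $y-h_1(X)=e-a+q$. For every $b$, convexity at $x$ and then at $X$ gives
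$$\langle q,b-e\rangle\le G(X+b)-G(X)-\langle g(X),b\rangle.$$
Moreover,
$$|e-a|^2-|y-h_1(X)|^2=2\langle q,b-e\rangle+2\langle q,a-b\rangle-|q|^2\le2\langle q,b-e\rangle+|a-b|^2.$$
Take the infimum over $b$. For random $y$, an optimal coupling with $h_1(X)$ yields
$$W^2(\operatorname{prox}_G(y),\tilde\mu)\le W^2(y,h_1(X))+2\,\mathbb E\mathscr B(a).\tag{15}$$

Combining (14), Lemma 1, (15) and Lemma 2 gives
$$W^2(\mu^{k+1},\tilde\mu)\le(1-\lambda)W^2(\mu^k,\tilde\mu)+c(R+S).$$
Also, $W^2(\tilde\mu,\mu^\star)\le\|a\|_2^2\lesssim R/\lambda$, because $\lambda\le L$. Iteration and the triangle inequality prove the claim.

**Part II: approximation.** Suppose that the claim holds for a sequence $(F_n,G_n)$ with the same $\lambda$ and $L$. Suppose also that $\nabla F_n\to\nabla F$ and $\operatorname{prox}_{G_n}\to\operatorname{prox}_G$ pointwise, that the targets converge in $W$, and that the values of $R$ converge.

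Drive all the recursions with the same $x^0$, $\zeta^k$ and $N^k$. The maps involved are uniformly Lipschitz, so each iterate converges almost surely. By lower semicontinuity of $W$, the claim holds for $(F,G)$.

Mollification therefore extends Part I to all $G$ with Lipschitz gradient and all $F$ in Assumption 1. For general $G$, use the envelopes $G_\epsilon$. Write
$$\mu_\epsilon=Z_\epsilon^{-1}e^{-F-G_\epsilon},\qquad I_\epsilon=\int|\nabla G_\epsilon|^2d\mu_\epsilon.$$
Dominated convergence gives $Z_\epsilon\to Z$ and $W(\mu_\epsilon,\mu^\star)\to0$. Only the convergence of $R$ remains.

By Prékopa's theorem, marginals of log-concave functions are log-concave [15]. So $\epsilon\mapsto\log Z_\epsilon$ is concave. Its derivative is $I_\epsilon/2$, and hence
$$\tfrac\epsilon2I_\epsilon\le\log Z_\epsilon-\log Z.$$
On the other hand, apply (3) to $\nu=\mu_\epsilon$, and use $G_\epsilon(T)\ge\langle T,g\rangle-G^*(g)-\frac\epsilon2|g|^2$. This gives
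$$-\log Z_\epsilon=\int(F+G_\epsilon+\log\mu_\epsilon)\,d\mu_\epsilon\ge-\log Z-\tfrac\epsilon2M_2^2.$$
Thus $I_\epsilon\le M_2^2$.

The functions $|\nabla G_\epsilon|^2\mu_\epsilon$ converge to $|g|^2\mu^\star$ a.e. on the domain of $G$. By Fatou's lemma and the last bound, their integrals over this domain tend to $M_2^2$, and their integrals over its complement tend to $0$. Since $\Phi$ is continuous and has quadratic growth, generalized dominated convergence gives $\int\Phi(|\nabla G_\epsilon|)\,d\mu_\epsilon\to\mathbb E\Phi(|g|)$. ∎

### A.5 Proof of Corollary 4

The bound $\min(1,s^2)\le s^{p-2}$ and Hölder's inequality give $\gamma C_\gamma\le\gamma^{p/2}D_p+\gamma^2L^2d$, which proves (5). Take $1/\gamma$ to be a large universal multiple of $L\sqrt d/\varepsilon+D_p^{2/p}\varepsilon^{-4/p}$. Both terms of (5) are then at most $\varepsilon/2$. For (6), note that $D_p\le3\Theta_p^{p/2}$ and $\gamma^2L^2d\le(\gamma Ld)^{p/2}$. ∎

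### A.6 Proof of Theorem 5

We take $\gamma=1$, and the notation of this section is local. A slow coordinate moves the shape of a wall around a closed loop. The mean force along the loop integrates to zero under the Gibbs measure, but not under PSGLA. The mechanism resembles adiabatic pumping [12].

**Part I: a one-dimensional chain.** Let $M$ be large, $a=1/M$, $\omega=e^{-M^2/4}$ and $0<\kappa\le a$. In Parts I and II, implied constants are independent of $M$ and $\kappa$. For $(\alpha,\beta)\in[0,a]\times[1,2]$, consider
$$\Psi(z)=Mz_++(z-\alpha)_++(z-\beta)_+,\qquad y=z+\kappa+\sqrt2N,\qquad z'=\operatorname{prox}_\Psi(y).$$
The chain drifts inward at both infinities, and $y$ has a positive transition density. So there is a unique stationary regime, in which we work. The increment $z'-z$ is integrable, hence centered, which gives
$$\mathbb E(y-z')=\kappa.\tag{16}$$

Let $\nu$ be the density of $y$, and $\mathsf n$ that of $\mathcal N(\kappa,2)$. We claim that
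$$\nu(M+r)\lesssim\kappa\omega e^{-Mr/2}\quad(r\in\mathbb R),\qquad\mathbb P(0<y\le M-1)\ge\frac\kappa{2M},\tag{17}$$
$$\nu(M+r)\gtrsim\kappa M^{-1}\omega e^{-Mr/2}\quad(|r|\le4).\tag{18}$$

Let $\phi(z)=e^z$ for $z\le0$ and $\phi(z)=1+z$ otherwise. This function is convex, increasing and 1-Lipschitz. By Taylor's formula, $\mathbb E[\phi(y)\mid z]-\phi(z)\gtrsim e^z\mathbf 1_{z\le0}$. Stationarity and (16) then give $\mathbb Ee^z\mathbf 1_{z\le0}\lesssim\kappa$.

If $z'>0$, then $z'\le y-M$. So for large $M$,
$$\mathbb E\big[e^{Mz'/2}\mathbf 1_{z'>0}\mid z\big]\le\tfrac12e^{Mz/2}.$$
This drift inequality shows that $\mathbb Ee^{Mz/2}$ is finite, and then that it is at most $2\,\mathbb Ee^z\mathbf 1_{z\le0}\lesssim\kappa$. Together with $\mathsf n(s)\lesssim e^{M^2/4-Ms/2}$, this proves the first bound in (17). The second follows from the first and from $\kappa\le(M+2)\mathbb P(y>0)$, a consequence of (16).

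In particular, $\mathbb P(z=0)\ge\kappa/(2M)$. Since $\mathsf n(M+r)\gtrsim\omega e^{-Mr/2}$ for $|r|\le4$, we get (18).

**Part II: the loop integral.** Let $f(x)=\mathbb P(z>x)$, and let $T=\mathsf n*f$ be the tail function of $y$. The mean subgradients selected for the hinges at $\alpha$ and $\beta$ are
$$p_1(\alpha,\beta)=\int_0^1T(M+\alpha+r)\,dr,\qquad p_2(\alpha,\beta)=\int_0^1T(M+1+\beta+r)\,dr.$$
We show that, for a fixed large $M$, there is $c_0>0$ independent of $\kappa$ with
$$\Lambda:=\int_0^a[p_1(\alpha,2)-p_1(\alpha,1)]\,d\alpha-\int_1^2[p_2(a,\beta)-p_2(0,\beta)]\,d\beta\ge c_0\kappa.\tag{19}$$

With $\Psi'$ the right derivative, define $\mathcal Qv(x)=(\mathsf n*v)(x+\Psi'(x))$. Then $f=\mathcal Qf$. Subscripts will indicate $(\alpha,\beta)$.

We use a maximum principle: if $v$ is bounded, tends to $0$ at $\pm\infty$, and satisfies $v\ge\mathcal Qv$, then $v\ge0$. Indeed, if $\inf v<0$, then $\mathsf n*v$ attains the value $\inf v$. This forces $v=\inf v$ a.e., a contradiction.

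For $v=f_{\alpha,2}-f_{\alpha,1}$, inequality (18) gives
$$(v-\mathcal Q_{\alpha,1}v)(x)=\mathbf 1_{[1,2)}(x)\int_{x+M+1}^{x+M+2}\nu_{\alpha,2}\ \gtrsim\ \mathbf 1_{[1,2)}(x)\,\kappa M^{-2}\omega e^{-M(x+1)/2}.$$
So $v\ge0$, and $v$ obeys the same lower bound. Convolving gives $(\mathsf n*v)(M+s)\gtrsim\kappa M^{-2}\omega^2e^{-M(s+1)/2}$ for $s\in[0,2]$. The first integral in (19) is therefore $\gtrsim\kappa M^{-4}\omega^2e^{-M/2}$.

Now take $f,T,\Psi,\mathcal Q$ at the parameter $(a,\beta)$. Let $v=f-f_{0,\beta}$ and $\tilde v=f(\cdot-a)-f$. By (17),
$$(v-\mathcal Qv)(x)=\mathbf 1_{[0,a)}(x)\int_{x+M}^{x+M+1}\nu_{0,\beta}\ \lesssim\ \kappa\omega\,\mathbf 1_{[0,a)}(x),$$
$$(\tilde v-\mathcal Q\tilde v)(x)=T\big(x-a+\Psi'(x-a)\big)-T\big(x-a+\Psi'(x)\big)\ge\frac\kappa{2M}\mathbf 1_{[0,a)}(x).$$
The maximum principle gives $v\lesssim M\omega\tilde v$. For $s\ge M+2$, it follows that
$$(\mathsf n*v)(s)\lesssim M\omega\int_{s-a}^s\nu_{a,\beta}\lesssim\kappa\omega^2e^{-M}.$$
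So the second integral in (19) is $\lesssim\kappa\omega^2e^{-M}$. This proves (19). We now fix $M$.

**Part III: the potential.** Fix an integer $n\ge2$. Below, $c_n$ and $C_n$ are positive constants independent of $\kappa$. Let $m_j=\kappa^{j/n}$ for $1\le j\le n$, with $\kappa$ so small that their sum is at most $1$. Let $m_0=M-\sum_{j\ge1}m_j$.

As $\tau$ runs over $[-2,2]$, let $(\alpha(\tau),\beta(\tau))$ go once around the boundary of $[0,a]\times[1,2]$, covering each side linearly in unit time. Let it equal $(a,1)$ for $|\tau|\ge2$. Put $b(\tau)=\sum_{i=-2}^2|\tau-i|$ and $s(\tau)=(|\tau|-2)_+$, and define
$$\Gamma(\tau,z)=\sum_{j=0}^nm_j(z+b+js)_++(z+b-\alpha)_++(z+b-\beta)_+-\kappa z.$$
The shifts $b+js$, $b-\alpha$ and $b-\beta$ are convex, nonnegative and $(n+6)$-Lipschitz. So $\Gamma$ is convex and piecewise linear, and $\Gamma\ge\kappa|z|$. It is even in $\tau$ on $\{|\tau|\ge2\}$.

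Our instance is
$$G(x)=\Gamma(\eta x_1,x_2),\qquad\lambda=\kappa^2\eta^2.$$
We use the coordinates $(\tau,z)=(\eta x_1,x_2)$, and let $\eta\to0$ with $\kappa$ fixed.

**Part IV: the moment.** In these coordinates, $\mu^\star$ converges in total variation to the law proportional to $e^{-\kappa^2\tau^2/2-\Gamma}$. Thus $M_2^2$ converges to the mean of $(\partial_z\Gamma)^2$ under this law.

We have $|\partial_\tau\Gamma|\le(n+6)(\partial_z\Gamma+\kappa)$ and $\mathbb E[\partial_z\Gamma\mid\tau]=0$. So the logarithmic derivative of the density of $\tau$ is within $(n+6)\kappa$ of $-\kappa^2\tau$. This density is therefore at most $C_n\kappa$.

By integration by parts, $\mathbb E[(\partial_z\Gamma)^2\mid\tau]$ is the sum over the hinges of the weight times the conditional density of $z$ at the kink. The slope $\partial_z\Gamma$ is $-\kappa$ to the left of the leftmost kink and nonnegative to its right, since $m_n=\kappa$. So the conditional density is at most $\kappa$.

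For $j\le n-2$, the slope between kinks $j+1$ and $j$ is at least $m_{j+1}$. The density at kink $j$ and beyond is thus at most $\kappa e^{-m_{j+1}s(\tau)}$. Integrating over $\tau$ gives
$$\lim_{\eta\to0}M_2^2\le C_n\kappa^2\sum_{j=0}^{n-2}\frac{m_j}{m_{j+1}}+\kappa(m_{n-1}+m_n)\le C_n\kappa^{2-1/n}.\tag{20}$$

**Part V: the bias.** PSGLA is a contraction for $W$, so $\mu^\infty$ exists and has a finite second moment. A stationary step reads
$$\tau'=\tau+\sqrt2\eta N_1-\eta^2(\kappa^2\tau+q),\qquad z'=(1-\lambda)z+\sqrt2N_2-r,$$
where $(q,r)\in\partial\Gamma(\tau',z')$ is bounded. Taking second moments in the original coordinates gives $\lambda\mathbb E|x|^2+2\mathbb E[G(x)-G(0)]\le4$. Hence $\mathbb E\tau^2$ and $\mathbb E|z|$ stay bounded as $\eta\to0$.

Pass to a subsequence along which all these variables converge jointly in law. In the limit, $\tau'=\tau$ and $(q,r)\in\partial\Gamma(\tau,z')$. Given $\tau$, the pair $(z,z')$ is a stationary step of the chain $z'=\operatorname{prox}_{\Gamma(\tau,\cdot)}(z+\sqrt2N_2)$. Its invariant law is unique, as in Part I.

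For $\phi\in C_c^\infty(\mathbb R)$, expand $\eta^{-2}\mathbb E[\phi(\tau')-\phi(\tau)]=0$ before passing to the limit. With $\bar q(\tau)=\mathbb E[q\mid\tau]$, the limit law satisfies
$$\mathbb E\big[\phi''(\tau)-(\kappa^2\tau+\bar q(\tau))\phi'(\tau)\big]=0.$$
The flux in this stationary equation is constant. It vanishes because $\tau$ is integrable and $\bar q$ is bounded. So $\tau$ has the density
$$\pi(\tau)\propto\exp\Big(-\tfrac12\kappa^2\tau^2-\int_0^\tau\bar q\Big).$$

For noninteger $\tau$, $q$ is the sum of the hinge subgradients, each multiplied by the derivative of its shift. These subgradients are nonnegative. Their sum has conditional mean $\kappa$, as in (16). Hence, almost everywhere:

- $|\bar q|\le(n+6)\kappa$;
- $\bar q$ is odd on $\{|\tau|>2\}$, where the kinks are distinct;
- $\bar q=\kappa b'-\alpha'p_1-\beta'p_2$ on $(-2,2)$.

Since $b$ is even, $\int_{-2}^2\bar q=\pm\Lambda$. The ratio $\pi(\tau)/\pi(-\tau)$ therefore equals the constant $e^{\mp\Lambda}$ for $\tau>2$. By the first bullet, each of the events $\pm\kappa\tau>2$ has probability at least $c_n$.

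Consider the 1-Lipschitz function $\phi(t)=\operatorname{sign}(t)\min((|t|-1)_+,1)$ of the variable $t=\kappa\tau=\sqrt\lambda\,x_1$. Its mean under $\mu^\star$ is zero by symmetry. By (19), its mean under $\pi$ is at least $c_n(1-e^{-c_0\kappa})$ in absolute value. So for small $\eta$ along the subsequence,
$$\lambda W^2(\mu^\infty,\mu^\star)\ge c_n\kappa^2.$$

For such $\eta$ we also have $|\nabla G|\le M+3$ and $Ld=2\lambda\le\kappa^2$. By (20), $\Theta_p\le C_n\kappa^{(2-1/n)2/p}$. Therefore
$$\frac{\lambda W^2(\mu^\infty,\mu^\star)}{\Theta_p^\vartheta}\ge c_n\,\kappa^{\,2-(2-1/n)2\vartheta/p}.$$
As $\vartheta>p/2$, the exponent is negative for large $n$. Letting $\kappa\to0$ concludes the proof. ∎
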